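# Every Light-Tailed Two-Sided Mixture Sequential Test Is Inadmissible

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture sequential probability ratio tests are the standard tool for always-valid inference, and their expected rejection times are known to be nearly optimal. We show that at a fixed level they can be improved at every effect size simultaneously. The result holds for Brownian observations in any dimension, at any level, with any burn-in, and for any two-sided mixing measure that is normal, flat, compactly supported or otherwise sufficiently light-tailed. Changing the test inside an arbitrary time window preserves its type-I error and its power at every later horizon, and saves time under every drift. For the scalar normal mixture we obtain a non-randomized test with smaller type-I error, an iterated-logarithm rejection time, and an expected delay past the burn-in that is smaller by a fixed factor at every effect size. This improvement carries over to the universal SPRT with non-parametric, dependent observations. The proof continues the rejection boundary analytically to times before monitoring starts. It establishes existence and does not quantify the gain.

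## 1 Introduction

A continuously monitored experiment needs a test that rarely rejects a true hypothesis and quickly rejects a false one. When the effect size is known, Wald's sequential probability ratio test (SPRT) is exactly optimal for Brownian data. When it is unknown, the usual remedy is to average the likelihood ratio over effect sizes [Wald, 1945, Robbins, 1970]. The normal mixture is widely used in A/B testing [Johari et al., 2022] and in confidence sequences [Howard et al., 2021, Waudby-Smith et al., 2021].

Bibaut et al. [2022] add a burn-in to the normal mixture. They study the type-I error and expected rejection time of the resulting universal SPRT (uSPRT) for non-parametric, dependent data. Among the questions that motivate the revised version of their paper is whether any test of the same level can improve on a procedure's expected sample size. For mixtures, their answer and the others we know of are approximate. They hold as the level or the effect size tends to zero (see Section 8).

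At a fixed level, no test is fastest at every effect size. The exact question is therefore one of *admissibility*: must a test that is faster somewhere be slower somewhere else? There are reasons to expect this of mixtures. They spend their error budget exactly, their boundaries cannot be lowered, and each thresholds a Bayes factor.

We prove that they are nevertheless inadmissible (Theorem 1). Algorithm 1 gives the form of the improvement. For the normal mixture, this also removes a familiar trade-off. Iterated-logarithm boundaries detect very small effects sooner than the normal mixture, and the usual ones pay for this at moderate effects. We show that there is one that is faster at every effect size (Theorem 2), and that it also beats the uSPRT in the non-parametric setting (Theorem 3). We do not bound the uniform gain from below, and we expect it to be very small at conventional levels.

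The argument has two parts. First, a boundary that cannot be improved must admit a solution of an overdetermined heat equation, which we call a certificate. Second, a certificate for a mixture boundary extends backward in time until the continuation region shrinks to a point, and near that point it violates the maximum principle.

> **Algorithm 1** Improving a mixture SPRT on a window $[t_1,t_2]$
>
> **Input:** Mixture statistic $L_\pi$, threshold $c$, burn-in $t_0$, a small $\epsilon>0$, and $\varphi,p,p^\epsilon$ from Section 5
>
> 1. At each time $t\ge t_0$, reject if $L_\pi(t,S(t))\ge c+\epsilon\varphi(t,S(t))$.
> 2. If still running at $t_1$, reject with probability $\epsilon$.
> 3. If still running at $t_2$, reject with probability $1-\dfrac{p(t_2,S(t_2))}{(1-\epsilon)\,p^\epsilon(t_2,S(t_2))}$.

**Structure of the paper.** Section 2 states the problem. Section 3 introduces certificates through Wald's test. Section 4 shows that mixtures have none, and Section 5 turns this into a better boundary. Section 6 gives the main theorems, and Section 7 applies them to the uSPRT. Sections 8 and 9 discuss the literature and what remains open. The appendix contains the proofs.

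## 2 Setup

Under $P_\mu$ we observe $S(t)=\mu t+W(t)$, where $W$ is a standard Brownian motion in $\mathbb R^d$. Fix a burn-in $t_0\ge0$. A *test* of $\mu=0$ is a stopping time $\sigma\in[t_0,\infty]$, which may use independent randomization. Its level is $\alpha(\sigma)=P_0[\sigma<\infty]$. It is *inadmissible* if some test $\sigma'$ has $\alpha(\sigma')\le\alpha(\sigma)$ and $E_\mu\sigma'\le E_\mu\sigma$ for all $\mu\neq0$, with strict inequality for some $\mu$.

For a positive measure $\nu$ on $\mathbb R^d$ and any real $t$, possibly negative, write

$$L_\mu(t,x)=e^{\mu\cdot x-|\mu|^2t/2},\qquad L_\nu=\int L_\mu\,\nu(d\mu),\qquad \mathcal D=\partial_t+\tfrac12\Delta .$$

If $L_\nu(r,0)<\infty$, then $L_\nu$ is real-analytic on $\{t>r\}$ and $\mathcal DL_\nu=0$ there. Every test satisfies

$$P_\mu[\sigma>t]=E_0[L_\mu(t,S(t));\,\sigma>t].\tag{1}$$

The mixture SPRT with mixing measure $\pi$ and threshold $c$ is

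$$\tau=\inf\{t\ge t_0:L_\pi(t,S(t))\ge c\}.$$

We write $\alpha=\alpha(\tau)$ and assume throughout that $\alpha<1$.

**Assumption 1.**

(a) *Two-sidedness.* $\pi\{\theta:\theta\cdot e>0\}>0$ for every unit vector $e$.

(b) *Light tails.* There is $t_-\in[-\infty,t_0)$ such that $L_\pi(t,0)<\infty$ for all $t>t_-$, and $\inf_xL_\pi(t,x)>c$ for some $t>t_-$.

**Example 1** (Normal mixture). Let $d=1$, $\pi(d\theta)=(2\pi)^{-1/2}e^{-\lambda\theta^2/2}d\theta$ and $c=e^{a/2}$, where $\lambda\ge0$ and $t_0+\lambda>e^{-a}$. Then

$$\tau=\inf\{t\ge t_0:|S(t)|\ge b(t)\},\qquad b(t)=\sqrt{(t+\lambda)(\log(t+\lambda)+a)}.\tag{2}$$

Since $\inf_xL_\pi=(t+\lambda)^{-1/2}$, Assumption 1 holds with $t_-=-\lambda$. The case $t_0=0$ is Robbins's test. The case $\lambda=0$, $t_0=1$ is the Brownian limit of the uSPRT. The same calculation covers Lebesgue measure and every non-degenerate normal law on $\mathbb R^d$.

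**Example 2** (Compact support). Suppose (a) holds and $\int e^{r|\theta|^2}d\pi<\infty$ for all $r$. By compactness of the sphere, there is $\delta>0$ with $\pi\{\theta\cdot e>\delta\}\ge\delta$ for all unit $e$. Hence $\inf_xL_\pi(t,x)\ge\delta e^{\delta^2|t|/2}$ for $t<0$, and (b) holds. This includes all two-sided finite mixtures and compactly supported iterated-logarithm mixtures.

Put $h=c-L_\pi$. Let $C=\{(t,x):t>t_-,\ h>0\}$ be the continuation region, with sections $C_t$. The function $L_\pi$ is decreasing in $t$ and convex in $x$, and by (a) it tends to infinity with $|x|$. So the sections are bounded, convex and increasing. By (b), there is a *closing time* $t_\star\in(t_-,t_0)$ such that $C_t\ne\emptyset$ exactly when $t>t_\star$. For such $t$, convexity gives $\nabla h\neq0$ on $\partial C_t$, where $\nabla$ is the spatial gradient.

## 3 The Ideal: Wald's Test and Its Certificate

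Consider minimizing $\alpha(\sigma)+\int E_\mu\sigma\,\nu(d\mu)$. By (1), this is an optimal stopping problem under $P_0$, with cost $1$ for stopping and cost $L_\nu$ per unit of time. The usual smooth-fit conditions [Peskir and Shiryaev, 2006], written for the advantage $v$ of continuing over stopping, motivate the following definition.

**Definition 1.** A *certificate* for $C$ on an open time interval $I$ is a pair $(\nu,v)$ with the following properties. The measure $\nu$ is positive and nonzero, $L_\nu$ is finite for $t\in I$, the function $v$ is smooth on $\bar C\cap\{t\in I\}$, and for $t\in I$,

$$\mathcal Dv=L_\nu\ \text{ in }C_t,\qquad v=0\ \text{ and }\ \nabla v=0\ \text{ on }\partial C_t .$$

The natural candidate is $v=c-L_\pi-L_\pi\log(c/L_\pi)$. It meets both boundary conditions, and

$$\mathcal Dv=\tfrac12|\hat\mu|^2L_\pi,\qquad \hat\mu=\nabla\log L_\pi .$$

Here $\hat\mu$ is the posterior mean of the drift. This calculation corresponds to the representation of a mixture as an SPRT with an adaptively estimated alternative [Robbins and Siegmund, 1974, Bibaut et al., 2022].

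For $\pi=\delta_\theta$ we obtain a certificate with $\nu=\frac12|\theta|^2\delta_\theta$. With $t_0=0$ this is Wald's test. It is admissible, being the unique level-$\alpha$ test that attains the bound $E_\theta\sigma\ge2|\theta|^{-2}\log(1/\alpha)$. So Assumption 1(a) cannot simply be dropped.

For a non-degenerate mixture, $|\hat\mu|^2L_\pi$ falls short of $\int|\theta|^2L_\theta\,d\pi$ by $L_\pi$ times the total posterior variance. This rules out one choice of $\nu$. The difficulty is to rule out all the others.

## 4 Going Composite: Mixtures Have No Certificate

Assumption 1 is in force from here on. The first lemma extends a certificate to times before the burn-in ends, and even to negative times.

**Lemma 1** (Continuation). *A certificate on $(r,r')$, with $r>t_\star$, extends with the same $\nu$ to a certificate on $(t_\star,r')$.*

Part of the claim is that the integral defining $L_\nu$ keeps converging. The reason is that $v$ solves the well-posed fourth-order problem $\mathcal D^2v=0$, whose solutions are analytic in time. The Laplace transform of a positive measure must converge as far as it continues analytically along the real axis.

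**Lemma 2** (Obstruction). *There is no certificate on an interval $(t_\star,r')$.*

For intuition, take $d=1$. Near its closing point every mixture boundary looks like $|x-x_\star|=\sqrt{t-t_\star}$. This is the critical square-root boundary at which mean exit times become infinite [Blackwell and Freedman, 1964, Shepp, 1967]. From a time $\delta$ after $t_\star$, continuing saves type-I error of order $\delta$ but uses time of order $\delta\log(1/\delta)$. No positive sampling cost makes that worthwhile for small $\delta$.

The two lemmas immediately give the following.

**Proposition 1.** *The region $C$ has no certificate on any open subinterval of $(t_\star,\infty)$.*

## 5 Going from No Certificate to a Better Boundary

Fix times $t_0<t_1<r_1<r_2<r_3<t_2$. Let $p(t,\cdot)$ be the $P_0$-density of $S(t)$ on the event $\{\tau>t\}$. Set

$$G(\mu)=\int_{t_1}^{t_2}P_\mu[\tau>t]\,dt=\int_{t_1}^{t_2}\!\!\int pL_\mu\,dx\,dt,\qquad \psi(\mu)=e^{-|\mu|^2r_1/2}.$$

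There is $c_0>0$ such that, for every $R>0$,

$$G\ge c_0\psi,\qquad \sup_{t\ge r_2,\,|x|\le R}\frac{L_\mu(t,x)}{\psi(\mu)}\le e^{R|\mu|-|\mu|^2(r_2-r_1)/2}.\tag{3}$$

The first bound follows by integrating only over $t\le(t_1+r_1)/2$.

By boundary regularity and Hopf's lemma, $p=\kappa h$, where $\kappa$ is smooth and positive on $\bar C\cap\{t_1\le t\le t_2\}$. For $\varphi\in C_c^\infty((r_2,r_3)\times\mathbb R^d)$, let $p^\epsilon$ be the analogue of $p$ for the region $C^\epsilon=\{h+\epsilon\varphi>0\}$. Let $u_\varphi$ solve

$$\partial_tu=\tfrac12\Delta u\ \text{ in }C,\qquad u=\kappa\varphi\ \text{ on }\partial C_t,\qquad u=0\ \text{ for }t\le r_2,$$

and put $J_\varphi(\mu)=\int_{r_2}^{t_2}\int_{C_t}u_\varphi L_\mu\,dx\,dt$.

**Lemma 3** (First variation). *Fix $\varphi$. As $\epsilon\to0$, uniformly in $x\in C_{t_2}$ and $\mu\in\mathbb R^d$,*

$$p^\epsilon(t_2,x)=p(t_2,x)+\epsilon u_\varphi(t_2,x)+O(\epsilon^2)\,p(t_2,x),$$

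$$\int_{t_1}^{t_2}\!\!\int p^\epsilon L_\mu\,dx\,dt=G(\mu)+\epsilon J_\varphi(\mu)+O(\epsilon^2)\,\psi(\mu).$$

By duality, Proposition 1 yields a perturbation that keeps more paths alive at an arbitrarily small cost in time.

**Lemma 4** (Separation). *For every $\eta>0$ there is $\varphi$ such that $u_\varphi(t_2,\cdot)\ge2p(t_2,\cdot)$ and $J_\varphi\le\eta\psi$ everywhere.*

## 6 Putting It Together: Uniformly Faster Tests

### 6.1 General mixtures

Algorithm 1 spends the extra survivors from Lemma 4 on an early rejection. It then restores the original law of the surviving paths.

**Theorem 1** (Inadmissibility). *Let Assumption 1 hold and fix any $t_0<t_1<t_2<\infty$. There are $\varphi$ and $\epsilon>0$ such that the test $\tilde\tau$ of Algorithm 1 satisfies, for every $\mu\in\mathbb R^d$,*

$$P_\mu[\tilde\tau>t]=P_\mu[\tau>t]\quad\text{for all }t\notin[t_1,t_2),$$

$$\int_{t_1}^{t_2}P_\mu[\tilde\tau>t]\,dt\le\Big(1-\frac\epsilon2\Big)\int_{t_1}^{t_2}P_\mu[\tau>t]\,dt .$$

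*Hence $\alpha(\tilde\tau)=\alpha$, and $E_\mu\tilde\tau<E_\mu\tau$ whenever $E_\mu\tau<\infty$. The mixture SPRT is inadmissible.*

The theorem also covers experiments with a deadline $H\ge t_2$. The two truncated tests have identical power functions, and the new one has a smaller expected duration at every $\mu$, including $\mu=0$.

### 6.2 The normal mixture

A *threshold test* examines $S$ at a countable set of fixed times $s$, called looks, and rejects at the first look with $|S(s)|\ge c(s)$.

**Theorem 2.** *Let $\tau$ be any normal-mixture test (2). There are $\varepsilon>0$ and a non-randomized threshold test $\tau^\circ\ge t_0$ such that:*

1. *$\alpha(\tau^\circ)<\alpha$;*
2. *$E_\mu\tau^\circ-t_0\le(1-\varepsilon)(E_\mu\tau-t_0)$ for every $\mu\ne0$;*
3. *as $\mu\to0$, $E_\mu\tau^\circ=O(\mu^{-2}\log\log|\mu|^{-1})$, whereas $E_\mu\tau\asymp\mu^{-2}\log|\mu|^{-1}$.*

*Beyond some time, its looks are the times $2^k$ and its thresholds are $\sqrt{A2^k\log(2+k)}$, for a constant $A\ge16$.*

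The rate in the third claim is the order of Farrell's [1964] lower bound.

Inverting $\tau^\circ$ gives the intervals $(S(s)\pm c(s))/s$. Their running intersection has higher coverage than the normal-mixture confidence sequence, and it excludes every false value sooner on average.

## 7 Application to the uSPRT with Non-Parametric, Dependent Observations

Suppose we observe $X_t=\mu\omega_t+\xi_t$ for $t=1,2,\dots$, where the adapted sequences $\omega_t$ and $\xi_t$ do not depend on $\mu$. The stabilized score $(Z_t-\theta)/\hat\sigma_{t-1}$ for a mean $\theta_0$ has this form, with $\mu=(\theta_0-\theta)/\sigma$ and $\omega_t=\sigma/\hat\sigma_{t-1}$. Let $S_t$, $S_t^0$, $\Gamma_t$ and $V_t$ be the partial sums of $X_t$, $\xi_t$, $\omega_t$ and $E[\xi_t^2\mid\mathcal F_{t-1}]$.

**Assumption 2.** The $\xi_t$ are martingale differences. Almost surely, $V_t/t\to1$ and $\Gamma_t/t\to1$. For some $\gamma>2$, we have $\sup_tE|\xi_t|^\gamma<\infty$ and $P[\Gamma_t<t/2]=O(t^{-\gamma/2})$.

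For fixed $\lambda,a>0$, the uSPRT with burn-in $n$ is

$$\tau_n=\inf\Big\{t\ge n:S_t^2\ge(t+\lambda)\Big(\log\frac{t+\lambda}n+a\Big)\Big\}.$$

Apply Theorem 2 to its Brownian limit, which has $t_0=1$, boundary $b(s)=\sqrt{s(\log s+a)}$ and level $\alpha$. Let $\tau_n^\circ$ be the first time $\lceil ns\rceil$, with $s$ a look of $\tau^\circ$, at which $|S_{\lceil ns\rceil}|\ge\sqrt n\,c(s)$. This test has the same burn-in and uses no knowledge of the data distribution.

**Theorem 3.** *Let Assumption 2 hold. If $\mu=0$, then*

$$\limsup_{n\to\infty}P[\tau^\circ_n<\infty]<\alpha=\lim_{n\to\infty}P[\tau_n<\infty].$$

*With the $\varepsilon$ of Theorem 2, which depends only on $a$, for every $M<\infty$,*

$$\limsup_{n\to\infty}\ \sup_{0<|\mu|\le M/\sqrt n}\frac{E\tau_n^\circ-n}{E\tau_n-n}\le1-\varepsilon .$$

*The ratio tends to zero if $\sqrt n\,\mu\to0$. If $\sqrt n|\mu|\to\infty$, then $E\tau_n^\circ/n\to1$, the least value the burn-in allows.*

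## 8 Related Literature

Mixture tests originate with Wald [1945]. Their power-one versions and delayed-start boundaries are due to Robbins [1970] and Robbins and Siegmund [1970]. Pollak [1978] shows that they are almost optimal as the level vanishes, and Fellouris and Tartakovsky [2012] sharpen this for finitely many alternatives. Lerche [1986] studies the Bayes problem of Section 3 with a sampling cost proportional to $\mu^2$ and shows that mixture rules solve it approximately. More recently, Agrawal et al. [2025] give matching first-order bounds for general hypotheses, and Orabona [2026] studies which priors make betting mixtures asymptotically efficient. These results limit the size of a possible improvement without deciding whether one exists.

Ramdas et al. [2020] characterize admissibility in a pathwise order, in which a competitor must reject no later on almost every path. Howard et al. [2021] show that mixture boundaries cannot be lowered pointwise. Both results are consistent with ours, since our tests reject later on some paths.

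The closest earlier inadmissibility theorem we know is that of Brown and Cohen [1981]. They show that one-sided tests whose continuation regions have unbounded width, including certain weight-function tests, are inadmissible. Their tests may stop to accept, and their risk charges for sampling under the null as well. For power-one tests unbounded width is unavoidable, so that argument does not apply.

Our tools are classical. Lemma 3 is a Hadamard variation, and Lemma 4 follows the standard separation route from admissibility to Bayes conditions. Analyticity in time comes from the parameter trick of Angenent [1990], localized as in Escher et al. [2003]. We remove randomization by a Neyman–Pearson argument at a fixed spending function in the sense of Lan and DeMets [1983]. To our knowledge, Proposition 1 and its use to prove inadmissibility are new.

## 9 Concluding Remarks

The near-optimality of light-tailed two-sided mixtures cannot be upgraded to exact optimality at any level or under any weighting of effect sizes with finite risk. In particular, the normal mixture's suboptimal rate at small effects is not a necessary price for its speed elsewhere.

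Our proof does not give a numerical value for the uniform gain or an explicit improved boundary. It does not cover one-sided mixtures or heavy-tailed ones such as the Cauchy, whose continuation regions need not close. In discrete time, our conclusion is asymptotic in the burn-in.

## A Proofs

### A.1 Useful results

The letter $K$ denotes finite constants. We use standard facts about the heat equation in smooth domains: solvability of the Dirichlet problem, smoothing up to the lateral boundary, the maximum principle, Hopf's lemma, and interior analyticity in $x$. We also use three cited results.

**Fact 1** [Solonnikov, 1965; Ladyzhenskaya et al., 1968, Chapter VII, §10]. *Let $\Omega$ be a smooth bounded domain. Let $\mathcal A(s)$ be a uniformly elliptic second-order operator with real smooth coefficients on $[0,T]\times\bar\Omega$. For non-integer $l>0$, let $F^l$ consist of the functions of parabolic Hölder class $C^{l,l/2}$ that remain in this class when extended by zero to $s<0$. Let $E^l=\{w\in F^{l+4}:w=0,\ \nabla w=0\text{ on }\partial\Omega\}$. Then $(\partial_s-\mathcal A)^2:E^l\to F^l$ is an isomorphism.*

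This is the Schauder theorem for general parabolic boundary problems, and its hypotheses are easy to check. The principal symbol is the square of a parabolic symbol, so it is parabolic in Petrovskii's sense. In the frozen half-space problem, the decaying solutions are $(k_0+k_1y)e^{-\beta y}$ with $\operatorname{Re}\beta>0$. The two boundary conditions force $k_0=k_1=0$, which is the complementing condition.

**Fact 2** (Landau's theorem) [Widder, 1941, Chapter II, Theorem 5b]. *If the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, it has no analytic continuation to a neighborhood of that real point.*

**Fact 3** [Strassen, 1967]. *Let $\xi_t$ be martingale differences with $V_t\to\infty$, and let $0<\beta<1$. Suppose $\sum_tV_t^{-\beta}E[\xi_t^2\mathbf 1\{\xi_t^2>V_t^\beta\}\mid\mathcal F_{t-1}]<\infty$ almost surely. Then, on a suitable probability space, $S^0_t=W(V_t)+o(V_t^{(1+\beta)/4}\log V_t)$ almost surely.*

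### A.2 Proofs of the results of Section 4

*Proof of Lemma 1.* We first extend the certificate a short distance past $r$.

**Flattening the boundary.** Put $\Omega=C_r$ and pick $x_0\in\Omega$. For $t$ near $r$, write $\partial C_t=\{x_0+R(t,e)e:|e|=1\}$. By convexity, the radial derivative of $L_\pi$ is positive on this boundary. The implicit function theorem therefore makes $R$ real-analytic.

Take a smooth function $\chi_0$ that vanishes near $0$ and equals $1$ beyond $\frac12\min_eR(r,e)$. Define

$$\Phi_t(x_0+ye)=x_0+\big[y+\chi_0(y)(R(t,e)-R(r,e))\big]e .$$

Choose $\delta>0$ so small that $[r-4\delta,r+4\delta]\subset(t_\star,r')$ and $\Phi_t:\bar\Omega\to\bar C_t$ is a diffeomorphism throughout this interval. The maps $\Phi_t$ are the identity on a ball $B$ around $x_0$. They depend analytically on $t$ in every $C^k$ norm.

In these coordinates, with reversed time $s=r+4\delta-t$, the operator $-\mathcal D$ becomes $\partial_s-\mathcal A(s)$. Here $\mathcal A$ is as in Fact 1, and its coefficients are analytic in $s$ in every $C^k$ norm. Write $\mathcal P=(\partial_s-\mathcal A)^2$. Since $\mathcal DL_\nu=0$, we have $\mathcal Pv=0$ for $0\le s<4\delta$.

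**Extending $v$.** Let $\chi(s)$ be smooth, equal to $0$ for $s\le\delta$ and to $1$ for $s\ge2\delta$. Then $f=\mathcal P(\chi v)$ is smooth and supported in $\delta\le s\le2\delta$. Extend it by zero to $[0,7\delta]$.

Fact 1, applied for every $l$, gives a smooth $w$ on this interval with $\mathcal Pw=f$ and both boundary conditions. Uniqueness on shorter intervals shows that $w=\chi v$ for $s<4\delta$. Thus $\bar L=\mathcal Dw$ satisfies $\mathcal D\bar L=0$ for $s>2\delta$, and $\bar L=L_\nu$ for $2\delta<s<4\delta$.

**Analyticity in time.** Let $\zeta(s)$ be smooth, equal to $0$ for $s\le2\delta$ and to $1$ for $s\ge3\delta$. For small real $z$, put $w_z(s,\cdot)=w(s+z\zeta(s),\cdot)$ on $[0,6\delta]$. This time change is increasing and fixes $[0,2\delta]$, so it leaves $f$ unchanged. Hence

$$\mathcal P_zw_z=f,\qquad \mathcal P_z=\Big(\frac{1}{1+z\zeta'(s)}\,\partial_s-\mathcal A(s+z\zeta(s))\Big)^2 .$$

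The operators $\mathcal P_z:E^l\to F^l$ depend analytically on $z$, and $\mathcal P_0$ is invertible. So $w_z=\mathcal P_z^{-1}f$ is analytic in $z$ near $0$, with values in $E^l$. For $s>3\delta$ the time change is a translation. It follows that, for each $x\in B$, the function $t\mapsto\bar L(t,x)$ is analytic on $(r-2\delta,r+\delta)$.

**Extending $L_\nu$.** Fix $x\in B$. The function $t\mapsto L_\nu(t,x)$ is the Laplace transform of a positive measure, namely the image of $e^{\mu\cdot x}\nu(d\mu)$ under $\mu\mapsto|\mu|^2/2$. It agrees with $\bar L(\cdot,x)$ on $(r,r+\delta)$. By Fact 2 and the identity theorem, it converges and equals $\bar L(\cdot,x)$ on all of $(r-2\delta,r+\delta)$.

Convergence at one $x$ for all $t>r-2\delta$ implies convergence at every $x$ for those $t$. Both $L_\nu$ and $\bar L$ are analytic in $x$, and they agree on $B$. They therefore agree on the connected sets $C_t$. So $w$ extends the certificate to $(r-2\delta,r')$.

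**Reaching $t_\star$.** The difference of two extensions is annihilated by $\mathcal D$, vanishes on the lateral boundary, and vanishes at later times. By the maximum principle it is zero. Hence there is a maximal extension. The preceding steps show that its left endpoint cannot exceed $t_\star$. ∎

*Proof of Lemma 2.* Suppose $(\nu,v)$ is a certificate, and fix $r\in(t_\star,r')$. The set $C\cap\{t\le r\}$ is bounded. On it we have $L_\nu\ge\ell$ for some $\ell>0$, because $\nu\ne0$. We also have $h\le K(t-t_\star)$ there, because $h$ is smooth and $h(t_\star,\cdot)\le0$.

Since $v=0$ and $\nabla h\neq0$ on $\partial C_r$, there is $A$ with $v(r,\cdot)\le Ah(r,\cdot)$ on $C_r$. Set

$$g(t)=A+\frac\ell K\log\frac{t-t_\star}{r-t_\star}.$$

Because $\mathcal Dh=0$, we have $\mathcal D(gh)=g'h\le\ell\le\mathcal Dv$. The function $v-gh$ vanishes on the lateral boundary and is non-positive at time $r$. The maximum principle, applied on each interval $[t,r]$, gives $v\le gh$.

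For $t$ close to $t_\star$ we have $g(t)<0$. The inward normal derivative of $v$ on $\partial C_t$ is then at most $g(t)|\nabla h|<0$. This contradicts $\nabla v=0$. ∎

### A.3 Proofs of the results of Section 5

*Proof of Lemma 3.* Write $u=u_\varphi$. For small $\epsilon$, the boundary of $C^\epsilon$ is smooth in the window and lies within $O(\epsilon)$ of the boundary of $C$. Extend $\kappa$ and $u$ smoothly across the lateral boundary of $C$, and put $w=\kappa h+\epsilon u$.

The smooth functions $(\partial_t-\frac12\Delta)(\kappa h)$ and $(\partial_t-\frac12\Delta)u$ vanish on $\bar C$, together with their derivatives. So $(\partial_t-\frac12\Delta)w=O(\epsilon^2)$ on $C^\epsilon$. On the lateral boundary of $C^\epsilon$ we have $h=-\epsilon\varphi$, and hence $w=\epsilon(u-\kappa\varphi)=O(\epsilon^2)$. At time $r_2$ we have $w=p^\epsilon$. The maximum principle gives

$$|p^\epsilon-w|\le K\epsilon^2\quad\text{on }C^\epsilon\cap\{r_2\le t\le t_2\}.\tag{4}$$

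For $f\in L^2(C_{r_3})$, let $Uf$ solve the heat equation in $C\cap\{r_3<t\le t_2\}$ with initial value $f$ and zero lateral values. By smoothing, $\|Uf(t_2,\cdot)\|_{C^1}\le K\|f\|_2$. Since $p=\kappa h$, it follows that

$$f\mapsto Uf(t_2,\cdot)/p(t_2,\cdot)\quad\text{is bounded from }L^2(C_{r_3})\text{ to }C(\bar C_{t_2}).\tag{5}$$

The regions $C^\epsilon$ and $C$ coincide from time $r_3$ on. Applying (5) to $f=(p^\epsilon-w)(r_3,\cdot)$ proves the first claim.

For the second claim, consider $p^\epsilon\mathbf 1_{C^\epsilon}-(p+\epsilon u)\mathbf 1_C$. It vanishes before $r_2$. By (4), it is $O(\epsilon^2)$ on $C\cap C^\epsilon$. It is $O(\epsilon)$ on the symmetric difference, which has volume $O(\epsilon)$. Integrate against $L_\mu$ and use (3). ∎

*Proof of Lemma 4.* By (3) and (5), the pairs

$$\big(J_\varphi/\psi,\ \ u_\varphi(t_2,\cdot)/p(t_2,\cdot)\big)$$

form a linear subspace of $C_0(\mathbb R^d)\times C(\bar C_{t_2})$. Suppose the lemma fails. Then this subspace misses the open convex set $O=\{(f,g):\sup f<\eta,\ \min g>2\}$.

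By the Hahn–Banach and Riesz theorems, there are finite signed measures $\nu_0$ and $\varrho$ such that $\int g\,d\varrho-\int f\,d\nu_0$ vanishes on the subspace and is positive on $O$. The set $O$ is preserved by decreasing $f$ and increasing $g$, so both measures are positive. Since $(0,3)\in O$, we have $\varrho\neq0$.

Put $\nu=\nu_0/\psi$. Then $L_\nu$ is finite for $t>r_1$, and for every $\varphi$,

$$\int\frac{u_\varphi(t_2,\cdot)}{p(t_2,\cdot)}\,d\varrho=\int_{r_2}^{t_2}\!\!\int_{C_t}u_\varphi L_\nu\,dx\,dt .\tag{6}$$

Take $\varphi\ge0$ that is not identically zero on the lateral boundary. By the strong maximum principle and Hopf's lemma, the integrand on the left is positive on $\bar C_{t_2}$. Hence $\nu\ne0$.

By (5), the map

$$f\mapsto\int\frac{Uf(t_2,\cdot)}{p(t_2,\cdot)}\,d\varrho-\int_{r_3}^{t_2}\!\!\int_{C_t}(Uf)L_\nu\,dx\,dt$$

is a bounded functional on $L^2(C_{r_3})$. Represent it as $\int fg_0\,dx$. Then (6) reads

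$$\int u_\varphi(r_3,\cdot)\,g_0\,dx=\int_{r_2}^{r_3}\!\!\int_{C_t}u_\varphi L_\nu\,dx\,dt.\tag{7}$$

Let $v$ solve $\mathcal Dv=L_\nu$ in $C\cap\{r_2\le t<r_3\}$, with zero lateral values and terminal value $g_0$. It is smooth up to the lateral boundary for $t<r_3$, and it tends to $g_0$ in $L^2$ as $t\uparrow r_3$. Because $v$ vanishes on the moving boundary, Green's formula gives

$$\frac d{dt}\int_{C_t}u_\varphi v\,dx=\int_{C_t}u_\varphi L_\nu\,dx-\frac12\int_{\partial C_t}\kappa\varphi\,\partial_nv .$$

Integrate over $(r_2,r_3)$, noting that the boundary term vanishes near $r_3$. Comparing with (7) yields $\iint\kappa\varphi\,\partial_nv=0$ for every $\varphi$. Since $\kappa>0$, we conclude that $\partial_nv=0$. So $(\nu,v)$ is a certificate on $(r_2,r_3)$, contradicting Proposition 1. ∎

### A.4 Proof of Theorem 1

Take $\varphi$ from Lemma 4 with $\eta=c_0/4$. For small $\epsilon$, Lemma 3 gives

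$$(1-\epsilon)p^\epsilon(t_2,\cdot)\ge(1-\epsilon)(1+2\epsilon-K\epsilon^2)\,p(t_2,\cdot)\ge p(t_2,\cdot).$$

So step 3 of Algorithm 1 uses a valid probability.

The null density of surviving paths under $\tilde\tau$ equals $p$ before $t_1$ and $(1-\epsilon)p^\epsilon$ on $[t_1,t_2)$. Step 3 resets it to $p$ at $t_2$, and by the Markov property it equals $p$ from then on. With (1), this proves the first display of the theorem.

For the second, Lemma 3 and (3) give, for small $\epsilon$ and all $\mu$,

$$\int_{t_1}^{t_2}P_\mu[\tilde\tau>t]\,dt\le(1-\epsilon)\Big(1+\frac\epsilon4+\frac{K\epsilon^2}{c_0}\Big)G(\mu)\le\Big(1-\frac\epsilon2\Big)G(\mu).$$

It remains to check that $E_\mu\tau<\infty$ for some $\mu$. Take a nonzero $\mu$ in the support of $\pi$. Apply Jensen's inequality to $\pi$ restricted to a small ball around $\mu$. This bounds $\log L_\pi(t,S(t))$ from below by a Brownian motion with positive drift under $P_\mu$, so $E_\mu\tau<\infty$. ∎

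### A.5 Proof of Theorem 2

We first show how to remove randomization.

**Lemma 5.** *Let $d=1$, and let the test $\sigma$ take values in $\{s_1,\dots,s_N,\infty\}$, where $0<s_1<\dots<s_N$. Some threshold test $\sigma^*$ with these looks has the same null law as $\sigma$ and satisfies $P_\mu[\sigma^*>t]\le\frac12(P_\mu+P_{-\mu})[\sigma>t]$ for all $\mu$ and $t$.*

*Proof.* Let $F_j(y)=P_0[\sigma>s_j,|S(s_j)|\le y]$, and define $F_j^*$ likewise. We choose the thresholds inductively so that $F_j^*\ge F_j$, with equal total mass. This holds at $s_0=0$.

The probability $P[|x+W(s)|\le y]$ decreases in $|x|$. So the induction hypothesis gives

$$Q(y):=P_0[\sigma^*>s_{j-1},|S(s_j)|\le y]\ge F_j(y).$$

Since $Q$ is continuous, we can choose $c(s_j)\in[0,\infty]$ with $Q(c(s_j))=P_0[\sigma>s_j]$. Then $F_j^*=\min\{Q,P_0[\sigma>s_j]\}\ge F_j$.

Finally, integrate the increasing function $e^{-\mu^2s_j/2}\cosh(\mu y)$ against both distributions and use (1). ∎

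Write $D(\mu)=E_\mu\tau-t_0$ and $\rho_\sigma(\mu)=(E_\mu\sigma-t_0)/D(\mu)$. Below, compact sets are compact subsets of $\mathbb R\setminus\{0\}$.

**Bounds on $D$.** Start the rule (2) at a fixed time $r$ from any $x$ with $|x|<b(r)$. Once $b(t)+b(r)\le|\mu|(t-r)/2$, it survives to time $t$ with probability at most $e^{-\mu^2(t-r)/8}$. Its mean remaining time is therefore $O(\mu^{-2}\log|\mu|^{-1})$ as $\mu\to0$, and bounded for $\mu$ away from zero, uniformly in $x$.

Conversely, the event $\{\sup_{t\ge t_0}|W(t)|/b(t)<1/2\}$ has positive probability, by the law of the iterated logarithm and independence of increments. On this event $|\mu|\tau>b(\tau)/2$. Hence $D\asymp\mu^{-2}\log|\mu|^{-1}$ as $\mu\to0$, and $D\ge1/(K|\mu|)$ if $t_0=0$. By (3), $D$ is also bounded away from zero on compact sets.

**A cheap test for extreme effects.** For large $A\ge16$, let $\sigma_A$ reject at each time $2^k>t_0$, $k\in\mathbb Z$, if $S(2^k)^2\ge A2^k\log(2+|k|)$. If $t_0>0$, let it also reject at $t_0$ when $|S(t_0)|\ge b(t_0)-1/A$.

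Suppose a test $\sigma$ rejects at $t_0$ whenever $\tau$ does. Then $\alpha(\sigma\wedge\sigma_A)\le\alpha(\sigma)+\beta_A$, where

$$\beta_A=\sum_{k\in\mathbb Z}(2+|k|)^{-A/2}+P_0\big[b(t_0)-1/A\le|S(t_0)|<b(t_0)\big]\to0\quad\text{as }A\to\infty .$$

At each dyadic look with $\mu^22^k\ge4A\log(2+|k|)$, we have $P_\mu[\sigma_A>2^k]\le e^{-\mu^22^k/8}$. Thus $E_\mu\sigma_A=O(\mu^{-2}\log\log|\mu|^{-1})$ as $\mu\to0$. If $t_0=0$, we also get $E_\mu\sigma_A=O(\mu^{-2}\log\log|\mu|)$ as $|\mu|\to\infty$.

If $t_0>0$ and $|\mu|$ is large, the Markov property gives

$$E_\mu\sigma_A-t_0\le KP_\mu\big[|S(t_0)|<b(t_0)-\tfrac1A\big],$$

$$D(\mu)\ge\mu^{-2}P_\mu[\tau>t_0+\mu^{-2}]\ge\tfrac12\mu^{-2}P_\mu\big[|S(t_0)|<b(t_0)-\tfrac1{2A}\big].$$

The ratio of the first probability to the last decays exponentially in $|\mu|$. So in all cases $\rho_{\sigma_A}\to0$, both as $\mu\to0$ and as $|\mu|\to\infty$.

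**A test with smaller level.** Let $\tau'$ be the rule (2) with monitoring suspended during $(t_0+1,t_0+2)$. With positive null probability, a path first crosses during the pause, returns, and never crosses again. So $\alpha(\tau')=\alpha-\delta_0$ for some $\delta_0>0$.

The difference $E_\mu\tau'-E_\mu\tau$ is at most $P_\mu[\tau>t_0+1]$ times one plus the largest mean remaining time from $t_0+2$. Moreover, $P_\mu[\tau>t_0+1]\le\min\{1,D(\mu)\}$. The bounds on $D$ therefore give $\rho_{\tau'}\le K_0$ for some constant $K_0$.

**Mixing.** The test $\tilde\tau$ of Theorem 1 has level $\alpha$ and $\rho_{\tilde\tau}\le1-\epsilon G/(2D)$. This ratio is below one uniformly on compact sets.

Choose $A$ with $2K_0\beta_A<\delta_0$, and then a compact set outside which $\rho_{\sigma_A}\le1/2$. Let $\tau^\sharp$ equal $\tau'$ with probability $q$, equal $\tau\wedge\sigma_A$ with probability $2K_0q$, and equal $\tilde\tau$ otherwise. Then $\alpha(\tau^\sharp)<\alpha$.

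Outside the compact set,

$$\rho_{\tau^\sharp}\le1-(1+2K_0)q+K_0q+K_0q=1-q.$$

On the compact set, $\rho_{\tau^\sharp}\le\rho_{\tilde\tau}+3K_0q$. Taking $q$ small gives $\sup_\mu\rho_{\tau^\sharp}\le1-2\varepsilon$ for some $\varepsilon\in(0,1/2)$.

**Passing to thresholds.** Choose $A'$ with $\alpha(\tau^\sharp)+\beta_{A'}<\alpha$, and a compact set $M$ outside which $\rho_{\sigma_{A'}}\le1/2$.

Round $\tau^\sharp$ up to the grid $t_0,t_0+\delta,\dots,H$, and set it to $\infty$ beyond $H$. If $t_0=0$, omit the look at zero, since $\tau^\sharp>0$ almost surely. Let $\sigma^*$ be the threshold test that Lemma 5 provides for this rounded test, and put $\tau^\circ=\sigma^*\wedge\sigma_{A'}$.

If $t_0>0$, the test $\sigma^*$ spends at least as much error at $t_0$ as $\tau$ does, so its threshold there is at most $b(t_0)$. In both cases, $\alpha(\tau^\circ)\le\alpha(\tau^\sharp)+\beta_{A'}<\alpha$. This is the first claim.

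Since $\tau^\circ\le\sigma_{A'}$, the third claim holds, and the second holds outside $M$. On $M$, use $\tau^\circ\le\sigma^*\wedge H+(\sigma_{A'}-H)_+$. Because $D$ is even, Lemma 5 gives

$$E_\mu\tau^\circ-t_0\le(1-2\varepsilon)D(\mu)+\delta+E_\mu(\sigma_{A'}-H)_+ .$$

For small $\delta$ and large $H$, the last two terms sum to at most $\varepsilon\inf_MD$ throughout $M$. ∎

### A.6 Proof of Theorem 3

**Brownian approximation.** Take $\beta\in(2/\gamma,1)$. The terms of the series in Fact 3 are at most $V_t^{-\beta\gamma/2}E[|\xi_t|^\gamma\mid\mathcal F_{t-1}]$. These are almost surely summable by Assumption 2. Hence $S_t^0=W(V_t)+o(\sqrt t)$ almost surely.

Put $Z_n(s)=S^0_{\lceil ns\rceil}/\sqrt n$, $W_n(s)=W(ns)/\sqrt n$ and $\ell(s)=\sqrt{s\log\log(e^es)}$. Brownian scaling on the blocks $[2^k,2^{k+1}]$ and the Gaussian maximal inequality give, for $\eta>0$,

$$P\Big[\sup_{s\ge1}\sup_{|u-s|\le\delta s}\frac{|W(u)-W(s)|}{\ell(s)}>\eta\Big]\le\frac K\delta\sum_{k\ge0}(k+2)^{-\eta^2/(K\delta)}.$$

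The right side tends to zero with $\delta$. Since $V_{\lceil ns\rceil}/(ns)\to1$ uniformly in $s\ge1$, it follows that

$$\sup_{s\ge1}|Z_n(s)-W_n(s)|/\ell(s)\to0\quad\text{in probability}.\tag{8}$$

**Type-I errors.** The thresholds of $\tau^\circ$ are positive, because its level is below one. Both $c(s)$ and $b(s)$ are therefore bounded below by a positive multiple of $\ell(s)$.

By (8), the supremum of $|Z_n(s)|/c(s)$ over the looks converges in law to its Brownian counterpart. Also, $\limsup_{s\to\infty}|W(s)|/c(s)\le\sqrt{2/A}<1$ along the looks. So the Brownian supremum is at least one exactly when $\tau^\circ<\infty$. The portmanteau theorem gives $\limsup_nP[\tau_n^\circ<\infty]\le\alpha(\tau^\circ)<\alpha$.

The same argument with $b$ gives $P[\tau_n<\infty]\to\alpha$. Here the limit is exact because a Brownian path that touches $b$ almost surely crosses it.

**Rejection times.** It suffices to consider sequences $\mu_n\ne0$ along which $m_n=\sqrt n\,\mu_n$ tends to some $m\in[-\infty,\infty]$.

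Burkholder's inequality gives $E|S^0_t|^\gamma\le Kt^{\gamma/2}$. Consider a late look $2^k$ with $|m_n|2^k\ge4c(2^k)$, and put $t=n2^k$. Then

$$P[\tau_n^\circ>t]\le P[\Gamma_t<t/2]+P[|S_t^0|\ge|\mu_n|t/4]\le K(1+|m_n|^{-\gamma})2^{-k\gamma/2}.\tag{9}$$

Suppose first that $0<|m|<\infty$. The process $S_{\lceil ns\rceil}/\sqrt n$ converges in law to $ms+W(s)$, locally uniformly on $s\ge1$. So $\tau_n^\circ/n$ converges in law to $\tau^\circ$ under $P_m$. Since $\gamma>2$, (9) gives uniform integrability, and $E\tau_n^\circ/n\to E_m\tau^\circ$.

Staying strictly inside $\pm b$ on a compact interval is an open condition on paths. The portmanteau theorem and Fatou's lemma therefore give $\liminf_nE\tau_n/n\ge E_m\tau$. By Theorem 2, the limit superior of the ratio is at most $1-\varepsilon$.

Next suppose $m=0$. Summing (9) gives $E\tau_n^\circ/n=O(m_n^{-2}\log\log|m_n|^{-1})$. By (8) and Assumption 2, the following event has probability bounded away from zero for large $n$: $|Z_n(s)|<b(s)/2$ for all $s\ge1$, and $|\Gamma_t|\le2t$ for all $t\ge n$. On this event, $s=\tau_n/n$ satisfies $4|m_n|s>b(s)$. Hence $E\tau_n/n\ge K^{-1}m_n^{-2}\log|m_n|^{-1}$, and the ratio tends to zero.

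Finally, suppose $|m|=\infty$. The first look rejects with probability tending to one, and (9) gives $E\tau^\circ_n/n\to1$. ∎
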